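# An equiconvergence theorem for the CCBM-GKB method in doubly connected planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CCBM-GKB method solves the Cauchy problem for the Laplace equation by applying Golub–Kahan bidiagonalization (GKB) to the coupled complex boundary method (CCBM). Its operator equation has no solution when the missing Dirichlet value has a jump. We determine what the method computes, whether or not this equation is solvable. The domain is planar and doubly connected, with an analytic inaccessible curve and a smooth accessible curve. The noise enters through the measured Cauchy data, and the iteration is stopped by the discrepancy principle. We prove that the reconstruction of any integrable Dirichlet or Neumann value differs from an explicit Fourier partial sum of that value, taken in the conformal angle, by a term that tends to zero uniformly. This gives convergence almost everywhere for values in $L^p$, $p>1$, pointwise divergence for some continuous values, and the Gibbs phenomenon. We also obtain order-optimal Sobolev rates and exact error asymptotics for piecewise $H^1$ Dirichlet values. An example shows that $L^2$ convergence can fail if the right-hand side of the operator equation is perturbed arbitrarily.

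## 1. Introduction

Let $\Omega$ be a bounded domain whose boundary $\Gamma$ consists of an accessible part $\Gamma_m$ and an inaccessible part $\Gamma_u$. We study the following severely ill-posed problem.

**Problem 1.** Given the Cauchy data $\partial_\nu u=\Phi$, $u=T$ of a harmonic function on $\Gamma_m$, find $\varphi=\partial_\nu u$ and $t=u$ on $\Gamma_u$.

The CCBM [2] associates with a trial pair $\phi=\varphi+it$ the well-posed problem
$$
-\Delta\mathbf u=0\ \text{in }\Omega,\qquad \partial_\nu\mathbf u+i\mathbf u=\Phi+iT\ \text{on }\Gamma_m,\qquad \partial_\nu\mathbf u+i\mathbf u=\phi\ \text{on }\Gamma_u. \tag{1}
$$
One has $\operatorname{Im}\mathbf u=K\phi-f$. Here $K$ is a compact real-linear operator from $\mathbf Q=L^2(\Gamma_u;\mathbb C)$ to $Q=L^2(\Omega;\mathbb R)$, and $f$ depends linearly on $(\Phi,T)$. Gong, Wang, Huang and Zhang [1] solve $K\phi=f^\delta$, where $f^\delta$ comes from noisy data, by the GKB process, that is, by LSQR [3]. They stop it by the discrepancy principle and call the resulting method CCBM-GKB.

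Their analysis assumes that the exact solution $\phi^\dagger=\varphi^\dagger+it^\dagger$ lies in $\mathbf Q$. One of their experiments [1, Table 3 and Fig. 3] has a discontinuous $t^\dagger$, and then $\varphi^\dagger\notin L^2$. The operator equation has no solution even for exact data, and the iterates blow up [1, Proposition 3.4(iii)]. The computed Dirichlet component nevertheless approximates $t^\dagger$. This raises a question: *what does CCBM-GKB compute, in particular when the solution lies outside the space that it searches?*

We answer it for doubly connected planar domains with $\Gamma_u$ analytic and $\Gamma_m$ smooth. Map $\Omega$ conformally onto an annulus with ratio of radii $e^h$, and let $S_N$ be the $N$th Fourier partial sum in the angle of that annulus. Suppose that the noise comes from measurements bounded in $L^2(\Gamma_m)$, and let $\varphi^\delta+it^\delta$ be the output at noise level $\delta$. Then, for every $t^\dagger\in L^1(\Gamma_u)$,
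$$
\|t^\delta-S_{N}t^\dagger\|_{L^\infty(\Gamma_u)}\to0\quad(\delta\to0),\qquad N=\Big\lfloor \frac{\ln\delta^{-1}-\frac32\ln\ln\delta^{-1}}{h}\Big\rfloor .
$$
The same holds for $\varphi^\dagger\in L^1(\Gamma_u)$, with $5/2$ in place of $3/2$. The algorithm is nonlinear and makes no use of the conformal map, and in general $K$ is not diagonal in the Fourier basis. In the same setting we show the following.

- The method inherits the pointwise convergence and divergence theory of Fourier series (Corollary 3.6).
- It converges for every solution in the energy space $H^{-1/2}\times H^{1/2}$, and it has order-optimal rates for every Sobolev smoothness of the solution, in a range of weaker norms (Theorem 3.7).
- At a jump it overshoots by the Gibbs constant. For piecewise $H^1$ values, the $L^2$ error has exact asymptotics in terms of harmonic measure (Theorem 4.1).

The order optimality of conjugate gradients with the discrepancy principle is due to Nemirovskii [4]; see [5, 6], and [7] for general source conditions. These results concern solvable equations and Hilbert norms. Jia [8] compares LSQR with the truncated singular value decomposition in the Euclidean norm, under a discrete Picard condition. Solutions outside the space of regularization are treated by the theory of oversmoothing in Hilbert scales [9, 10, 11]. That theory allows arbitrary perturbations of the right-hand side, and under such perturbations $t^\delta$ need not converge even in $L^2$ (Proposition 4.2). For the Cauchy problem, Fourier truncation is itself a standard method in separable geometries [12], and pointwise estimates for a Tikhonov-type scheme with regular solutions are given in [13]. We know of no earlier equiconvergence theorem for a Krylov regularization method.

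Three tools are borrowed: the reciprocity gap functional [14], exponential weights in the manner of Combes and Thomas [15], and the residual polynomial estimates of [4, 5, 6].

Section 2 describes $K$ in conformal coordinates. Section 3 proves the equiconvergence theorem and the rates. Section 4 treats jumps, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2. The CCBM operator in conformal coordinates

**Assumption 1.** The domain $\Omega\subset\mathbb R^2$ is bounded by two disjoint regular Jordan curves. The curve $\Gamma_u$ is real analytic and the curve $\Gamma_m$ is of class $C^\infty$.

There is a conformal map from a cylinder $\{0<x<h,\ \theta\in\mathbb R/2\pi\mathbb Z\}$ onto $\Omega$ that sends $x=0$ to $\Gamma_u$. The modulus $J$ of its derivative is positive and smooth on the closed cylinder, and analytic near $x=0$ [16]. Put $a=J(0,\cdot)$ and $b=J(h,\cdot)$. The harmonic measure of $\Gamma_m$ is $\omega=x/h$, so $|\nabla\omega|=1/(ha)$ on $\Gamma_u$.

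We regard boundary functions as functions of $\theta$ and write
$$
v=\sum_n\hat v(n)e^{in\theta},\qquad \|v\|_s^2=2\pi\sum_n(1+|n|)^{2s}|\hat v(n)|^2,\qquad \langle v,w\rangle=\int v\bar w\,d\theta .
$$
Let $S_m$ be the projection onto the frequencies $|n|\le m$, and let $\Pi_m=I-S_m$. Let $\Lambda$ and $D$ be the Fourier multipliers with symbols
$$
\Lambda_n=n\coth nh,\qquad D_n=n/\sinh nh,\qquad \Lambda_0=D_0=1/h.
$$
A harmonic function $v$ with traces $v_0$ on $\Gamma_u$ and $v_h$ on $\Gamma_m$ satisfies
$$
a\,\partial_\nu v=\Lambda v_0-Dv_h\ \text{ on }\Gamma_u,\qquad b\,\partial_\nu v=\Lambda v_h-Dv_0\ \text{ on }\Gamma_m. \tag{2}
$$
We have $\Lambda_n\asymp1+|n|$ and $(1+|n|)^{-5/2}D_n\asymp\kappa_n$, where
$$
\kappa_n=(1+|n|)^{-3/2}e^{-h|n|}.
$$
Note that $\kappa_n\le e^{-h(|n|-|l|)}\kappa_l$ for $|n|\ge |l|$.

**Assumption 2.** The exact data $\Phi,T\in L^2(\Gamma_m)$ are the Cauchy data of a real harmonic function whose trace $t^\dagger$ on $\Gamma_u$ is a distribution. The element $f^\delta$ is obtained through (1) from real data $\Phi^\delta,T^\delta\in L^2(\Gamma_m)$, and $\|f^\delta-f\|_Q\le\delta$. The $L^2$ norms of $\Phi,T,\Phi^\delta,T^\delta$ are at most a fixed number $C_*$.

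This covers every measurement whose $L^2(\Gamma_m)$ error is at most a suitable multiple of $\delta\le1$. By (2),
$$
a\varphi^\dagger=\Lambda t^\dagger-DT,\qquad b\Phi=\Lambda T-Dt^\dagger. \tag{3}
$$
Every real distribution occurs as $t^\dagger$, and also as $\varphi^\dagger$, as one sees by taking $T=0$.

Assumptions 1 and 2 are in force unless we say otherwise. Constants $C,c>0$ depend only on $\Omega$, $C_*$ and the discrepancy parameter $\tau$, and constants $C_s,c_s$ also depend on $s$. In asymptotic statements they may depend on the fixed solution, but never on the noise.

**Lemma 2.1.** *Let $\phi=\varphi+it\in\mathbf Q$.*

*(i) For arbitrary $\Phi,T\in L^2(\Gamma_m)$ and the corresponding $f$,*
$$
\|K\phi-f\|_Q\asymp\|a\varphi-\Lambda t+DT\|_{-5/2}+\|b\Phi-\Lambda T+Dt\|_{-5/2}.
$$

*(ii) We have $\phi\in R(K^*)$ if and only if $\varphi\in H^{5/2}$ and $\Lambda\varphi+at=Dv$ for some $v\in H^{5/2}$. In that case*
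$$
\min\{\|y\|_Q:K^*y=\phi\}\asymp\|\varphi\|_{5/2}+\|v\|_{5/2}.
$$

**Proof.** For $y\in Q$, let $\mathbf w=w_1+iw$ solve
$$
-\Delta\mathbf w=y\ \text{in }\Omega,\qquad \partial_\nu\mathbf w+i\mathbf w=0\ \text{on }\Gamma. \tag{4}
$$
Then $w$ is harmonic, and $\partial_\nu w=-w_1$, $\partial_\nu w_1=w$ on $\Gamma$. Elliptic regularity [17] gives first $\|\mathbf w\|_{H^2(\Omega)}\le C\|y\|_Q$ and then $\|w\|_{H^3(\Omega)}\le C\|y\|_Q$.

Conversely, let $w\in H^3(\Omega)$ be real and harmonic. The trace theorem provides $w_1\in H^2(\Omega)$ with these two boundary values and $\|w_1\|_{H^2}\le C\|w\|_{H^3}$. Then $y=-\Delta w_1$ produces $w$. Hence $y\mapsto(w_0,w_h)$ maps $Q$ boundedly onto $H^{5/2}\times H^{5/2}$ and has a bounded right inverse.

Multiply (1) by $\mathbf w$, integrate, take imaginary parts and use (2):
$$
\begin{aligned}
(K\phi-f,y)_Q&=\int_{\Gamma_u}(\varphi w-t\,\partial_\nu w)\,ds+\int_{\Gamma_m}(\Phi w-T\partial_\nu w)\,ds\\
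&=\langle a\varphi-\Lambda t+DT,w_0\rangle+\langle b\Phi-\Lambda T+Dt,w_h\rangle .
\end{aligned}
$$
Taking the supremum over $\|y\|_Q\le1$ proves (i). The first line also shows that $K^*y=(w-i\partial_\nu w)|_{\Gamma_u}$. So $K^*y=\phi$ means $\varphi=w_0$ and $at=Dw_h-\Lambda w_0$, which proves (ii). ∎

Define $\zeta(\phi)=a\varphi-\Lambda t+DT$, with the exact datum $T$.

**Corollary 2.2.** *We have*
$$
\|K\phi-f\|_Q^2\asymp\|\zeta(\phi)\|_{-5/2}^2+\sum_n\kappa_n^2\,|\hat t(n)-\hat t^\dagger(n)|^2. \tag{5}
$$
*The equation $K\phi=f$ is solvable if and only if $t^\dagger\in H^1$. The singular values of $K$ satisfy $\sigma_j\asymp j^{-3/2}$.*

**Proof.** The first two claims follow from Lemma 2.1(i) and (3). The operator $K^*$ maps $Q$ boundedly into $H^{3/2}$, so $\sigma_j\le Cj^{-3/2}$. Lemma 2.1(i) with zero data gives $\|K(it)\|_Q\ge c\|t\|_{-3/2}$, and the min–max principle gives the lower bound. ∎

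**Remark 2.1.** Under Assumption 1 the singular values therefore do not decay exponentially, contrary to [1, Proposition 2.2(iv)]. The severe ill-posedness is carried by the second term of (5). We use none of the convergence results of [1].

By analyticity we can fix $0<\gamma\le\min\{h/2,1/4\}$ such that
$$
\sum_j|\hat q(j)|\big(e^{\gamma|j|}-1\big)\le\tfrac12\min q\quad(q=a,\ a^{-1}),\qquad \sup_{0\le x\le\gamma}\sum_j|\widehat{J^2}(x,j)|e^{\gamma|j|}<\infty. \tag{6}
$$
A *weight* is a Fourier multiplier $W$ with symbol $e^{\varrho(n)}$, where $\varrho$ is real and $|\varrho(n+1)-\varrho(n)|\le\gamma$. Let $Y$ be the space with norm $\|v\|_Y=\|Wv\|_0$ for $\varrho(n)=\gamma|n|$. Put
$$
\mathcal M=\Lambda a^{-1}\Lambda+a,\qquad \mathcal A=K^*K,\qquad \mathcal B=KK^*.
$$

**Lemma 2.3.** *The following statements hold with constants independent of the weight $W$ and of $m\ge1$.*

*(i) For $q=a^{\pm1}$ and $\|Wv\|_0<\infty$, we have $\|Wqv\|_0\le C\|Wv\|_0$ and $\operatorname{Re}\langle Wqv,Wv\rangle\ge c\|Wv\|_0^2$.*

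*(ii) Given a trigonometric polynomial $P$ of degree at most $m$ and $g\in L^2$, there is a unique $p\in H^1$ with*
$$
S_mp=P,\qquad \Pi_m\mathcal Mp=\Pi_m\Lambda g. \tag{7}
$$
*It satisfies $\|W\Lambda p\|_0\le C\big(\|W\Lambda P\|_0+\|W\Pi_mg\|_0\big)$.*

**Lemma 2.4.** *We have $\|\mathcal A\phi\|_Y\le C\|\phi\|_Y$ for all $\phi\in Y$, and $\|K^*f^\delta\|_Y\le C$.*

These lemmas are proved in Appendices A.1 and A.2. Lemma 2.4 is the only place where we use the fact that $f^\delta$ comes from measurements on $\Gamma_m$.

## 3. The stopped GKB iterate

### 3.1. Residual polynomials

The $k$th GKB iterate minimizes $\|K\phi-f^\delta\|_Q$ over the real span of $\mathcal A^jK^*f^\delta$, $0\le j<k$. It has the form
$$
\phi_k=g_k(\mathcal A)K^*f^\delta=K^*y_k,\qquad y_k=g_k(\mathcal B)f^\delta .
$$
The polynomial $r_k(\lambda)=1-\lambda g_k(\lambda)$ minimizes $\|r(\mathcal B)f^\delta\|_Q$ among polynomials of degree at most $k$ with $r(0)=1$. Denote this minimum by $\rho_k$, and put $\pi_k=|r_k'(0)|$.

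**Discrepancy principle.** Fix $\tau>1$ and stop at the first $k\ge0$ with $\rho_k\le\tau\delta$. The output is $\phi^\delta=\varphi^\delta+it^\delta=\phi_k$.

The next lemma adapts the arguments of [4, 5] and [6, Chapter 7] to an approximate source condition. It is proved in Appendix A.3. Put $\vartheta=(\tau-1)/3$.

**Lemma 3.1.** *Let $f^\delta$ be any element of $Q$ with $\|f^\delta-f\|_Q\le\delta$. Suppose that $0<\alpha\le1$ and $y\in Q$ satisfy*
$$
\|\mathcal By-f\|_Q\le\vartheta\delta,\qquad \alpha\|y\|_Q\le\vartheta\delta .
$$
*Then the stopping index $k$ exists, $r_k$ has $k$ positive zeros $\lambda_{1,k}<\dots<\lambda_{k,k}$, and*
$$
k\le C\alpha^{-1/5},\qquad \pi_k\le C/\alpha,\qquad \|y_k\|_Q\le C\delta/\alpha .
$$

Since $\pi_k=\sum_j\lambda_{j,k}^{-1}$, we have
$$
1-\pi_k\lambda\le r_k(\lambda)\le e^{-\pi_k\lambda}\qquad(0\le\lambda\le\lambda_{1,k}),\qquad \lambda_{1,k}\ge1/\pi_k. \tag{8}
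$$

### 3.2. Comparison with a partial sum

For $m\ge1$ put
$$
\varepsilon_m=e^{-\gamma m}+\sum_ne^{-\gamma||n|-m|}|\hat t^\dagger(n)|,\qquad \alpha_m=(\kappa_m/m)^2.
$$
The number $\varepsilon_m$ measures the Fourier coefficients of $t^\dagger$ near frequency $m$. Let $W_m$ be the weight with $\varrho(n)=\gamma(|n|-m)$.

**Lemma 3.2.** *Let $p$ solve (7) with $P=S_mt^\dagger$ and $g=a^{-1}DT$. Then*
$$
|\hat p(n)|\le C\varepsilon_me^{-\gamma(|n|-m)}\qquad(|n|>m). \tag{9}
$$
*Moreover, there is $y\in Q$ with $\|\mathcal By-f\|_Q\le C_1\kappa_m\varepsilon_m$ and $\alpha_m\|y\|_Q\le C_1\kappa_m\varepsilon_m$, where $C_1$ depends only on $\Omega$ and $C_*$.*

**Proof.** We have $\|W_m\Lambda S_mt^\dagger\|_0\le Cm\varepsilon_m$ and $\|W_mDT\|_0\le Ce^{-\gamma m}$. Lemma 2.3 therefore gives $\|W_m\Lambda p\|_0\le Cm\varepsilon_m$, which implies (9). The function $p$ is real by uniqueness.

Put $q=a^{-1}(\Lambda p-DT)$ and $\psi=q+ip$. Then $\zeta(\psi)=0$ and $\|W_mq\|_0\le Cm\varepsilon_m$. By (5) and (9),
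$$
\|K\psi-f\|_Q\le C\sum_{|n|>m}\kappa_n\big(|\hat p(n)|+|\hat t^\dagger(n)|\big)\le C\kappa_m\varepsilon_m .
$$

By (7), the function $\Lambda q+ap=\mathcal Mp-\Lambda a^{-1}DT$ is a trigonometric polynomial of degree at most $m$. Write it as $Dv$. Its coefficients are bounded by $Cm^2\varepsilon_me^{\gamma(m-|n|)}$, so
$$
\|v\|_{5/2}\le Cm^2\varepsilon_m\sum_{|n|\le m}\kappa_n^{-1}e^{\gamma(m-|n|)}\le Cm^2\varepsilon_m/\kappa_m .
$$
Also $\|q\|_{5/2}\le C\|q\|_Y\le Cme^{\gamma m}\varepsilon_m\le Cm^2\varepsilon_m/\kappa_m$. By Lemma 2.1(ii), $\psi=K^*y$ with $\|y\|_Q\le Cm^2\varepsilon_m/\kappa_m$. This $y$ has both required properties. ∎

Put $C_0=\max\{1,C_1/\vartheta\}$. We call $m\ge1$ *admissible* if
$$
C_0\kappa_m\varepsilon_m\le\delta .
$$
Admissible indices exist because $\hat t^\dagger$ grows at most polynomially. For an admissible $m$, Lemma 3.1 applies with $\alpha=\alpha_m$. We write $\eta=\delta/\kappa_m$, so that $\varepsilon_m\le\eta$.

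The discrepancy principle and (5) give $\|\zeta(\phi^\delta)\|_{-5/2}\le C\delta$. This norm is too weak to exclude fast oscillations in $t^\delta$. The next lemma excludes them by showing that the iteration stops before it can generate such frequencies.

**Lemma 3.3.** *If $m$ is admissible and $0\le s<1$, then $\|\zeta(\phi^\delta)\|_{s-1}\le C_se^{-c_sm}\eta$.*

**Proof.** Write $\zeta=\zeta(\phi^\delta)$ and $\beta=m^2e^{2hm/5}$. Lemma 3.1 gives $mk\le C\beta$ and $\pi_k\le e^{Cm}$. From Lemma 2.4 and the identity
$$
g_k(\lambda)=\sum_{j=1}^k\lambda_{j,k}^{-1}\prod_{l<j}(1-\lambda/\lambda_{l,k})
$$
we obtain $\|\phi^\delta\|_Y\le C\pi_k(1+C\pi_k)^{k}\le e^{C\beta}$. Hence $\|\Lambda^{-1}\zeta\|_Y\le e^{C\beta}$.

Admissibility gives $\delta\ge\kappa_me^{-\gamma m}\ge e^{-Cm}$. So there is an integer $n_*\le C\beta$ with $\|\Pi_{n_*}\zeta\|_0\le\delta$. Since $\frac25(s+\frac32)=1-\frac25(1-s)$,
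$$
\|\zeta\|_{s-1}\le(1+n_*)^{s+3/2}\|\zeta\|_{-5/2}+\delta\le Cm^5e^{-2(1-s)hm/5}\,e^{hm}\delta .
$$
Finally, $e^{hm}\delta\le\eta$. ∎

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, let $m$ be admissible, and let $\eta=\delta/\kappa_m$. Then*
$$
\|t^\delta-S_mt^\dagger\|_\infty\le C\eta,\qquad \|t^\delta-S_mt^\dagger\|_s\le C_sm^s\eta\quad(s<1), \tag{10}
$$
$$
\|a\varphi^\delta-S_m(a\varphi^\dagger)\|_\infty\le Cm\eta,\qquad \|a\varphi^\delta-S_m(a\varphi^\dagger)\|_s\le C_sm^{s+1}\eta\quad(s<2). \tag{11}
$$

**Proof.** *Low frequencies.* We have $\|K\phi^\delta-f\|_Q\le(\tau+1)\delta$, so (5) gives
$$
|\hat t^\delta(n)-\hat t^\dagger(n)|\le C\delta/\kappa_n\le C\eta e^{-h(m-|n|)}\qquad(|n|\le m). \tag{12}
$$

*High frequencies.* Since $\phi^\delta=K^*y_k$, Lemmas 2.1(ii) and 3.1 give $\Lambda\varphi^\delta+at^\delta=Dv$ with $\|v\|_{5/2}\le C\delta m^2/\kappa_m^2$. Hence
$$
\frac{D_n}{\Lambda_n}|\hat v(n)|\le\frac{C\kappa_n}{1+|n|}\|v\|_{5/2}\le Cm\eta e^{-h(|n|-m)}\qquad(|n|>m). \tag{13}
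$$
Substituting $a\varphi^\delta=\Lambda t^\delta-DT+\zeta$, where $\zeta=\zeta(\phi^\delta)$, we find
$$
\mathcal Mt^\delta=Dv+\Lambda a^{-1}(DT-\zeta).
$$
By the uniqueness in Lemma 2.3(ii), $t^\delta=p+p_1+p_2$. Here $p$ is the function of Lemma 3.2, and $p_1$, $p_2$ solve (7) with
$$
(P,g)=\big(S_m(t^\delta-t^\dagger),\ \Lambda^{-1}Dv\big)\qquad\text{and}\qquad(P,g)=(0,\ -a^{-1}\zeta),
$$
respectively. Lemma 2.3, (12) and (13) give $\|W_m\Lambda p_1\|_0\le Cm\eta$. Combining this with (9) and (12), we obtain
$$
t^\delta-S_mt^\dagger=E+p_2,\qquad |\hat E(n)|\le C\eta e^{-\gamma||n|-m|}\quad(n\in\mathbb Z), \tag{14}
$$
where $E=\Pi_mp+p_1$. Thus $E$ obeys the bounds in (10).

For $1-\gamma\le s<1$, the multiplier $(1+|n|)^{s-1}$ is a weight. Lemmas 2.3 and 3.3 therefore give
$$
\|p_2\|_s\le C\|\zeta\|_{s-1}\le C_se^{-c_sm}\eta .
$$
Since $1-\gamma>1/2$, this controls the supremum norm of $p_2$ and all its Sobolev norms of order below $1$. This proves (10).

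*The Neumann component.* By (3) and (14),
$$
a\varphi^\delta-S_m(a\varphi^\dagger)=\Lambda E-\Pi_mDT+G,\qquad G=\Lambda p_2+\zeta .
$$
The coefficients of $\Pi_mDT$ are bounded by $Ce^{-\gamma|n|}\le C\eta e^{-\gamma(|n|-m)}$. So the first two terms obey (11).

The equation for $p_2$ reads $\Pi_m\Lambda a^{-1}G=-\Pi_m(ap_2)$. For $1-\gamma\le s<1$ it follows that
$$
\|a^{-1}G\|_{s+1}\le\|\Pi_ma^{-1}G\|_{s+1}+Cm^2\|G\|_{s-1}\le C\|p_2\|_s+Cm^2\|G\|_{s-1}\le C_sm^2e^{-c_sm}\eta .
$$
This proves (11). ∎

### 3.3. Equiconvergence and convergence rates

Put $L=\ln(1/\delta)$ and
$$
N_j=\big\lfloor\big(L-(\tfrac32+j)\ln L\big)/h\big\rfloor,\qquad j=0,1.
$$
Then $N_j\sim L/h$ and $\kappa_{N_j}N_j^{-j}\asymp\delta$.

In this subsection $m$ is the smallest admissible index, which does not depend on the noise. The inequality $\delta\ge\kappa_me^{-\gamma m}$ bounds $m$ from below. Minimality gives $\delta<C_0\kappa_{m-1}\varepsilon_{m-1}$, and $\varepsilon_{m-1}\le e^\gamma\varepsilon_m$. So, for small $\delta$,
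$$
m\ge cL,\qquad \eta\le C\varepsilon_m. \tag{15}
$$
For real $r$, the inequality $l^r\le C_r(1+|n|)^r(1+||n|-l|)^{|r|}$, valid for $l\ge1$, and dominated convergence give
$$
|n|^r\hat t^\dagger(n)\to0\quad\Longrightarrow\quad l^r\varepsilon_l\to0. \tag{16}
$$

**Theorem 3.5 (Equiconvergence).** *Let Assumptions 1 and 2 hold. The following limits are uniform with respect to the noise as $\delta\to0$.*

*(i) If $\hat t^\dagger(n)\to0$, in particular if $t^\dagger\in L^1$, then $\|t^\delta-S_{N_0}t^\dagger\|_\infty\to0$.*

*(ii) If $\hat\varphi^\dagger(n)\to0$, in particular if $\varphi^\dagger\in L^1$, then $\|\varphi^\delta-S_{N_1}\varphi^\dagger\|_\infty\to0$.*

**Proof.** Let $j=0$ in case (i) and $j=1$ in case (ii), and write $N=N_j$. In case (ii), the coefficients of $a\varphi^\dagger$ tend to zero because $\hat a\in\ell^1$. So, by (3), $|n|^j\hat t^\dagger(n)\to0$ in both cases.

By (16), $\kappa_N\varepsilon_N=o(\delta)$. Hence $N$ is admissible for small $\delta$, and $cN\le m\le N$. It follows that $N^j\varepsilon_m\to0$. By (15) and Theorem 3.4, the function $t^\delta-S_mt^\dagger$ in case (i), and the function $a\varphi^\delta-S_m(a\varphi^\dagger)$ in case (ii), tends to zero uniformly.

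To replace $m$ by $N$, note that admissibility gives
$$
e^{h(N-m)}\le\frac{\kappa_m}{\kappa_N}\le\frac{\delta}{\varepsilon_m\kappa_N}\le\frac{C}{N^j\varepsilon_m}.
$$
Consequently,
$$
\sum_{m<|n|\le N}|n|^j|\hat t^\dagger(n)|\le N^je^{\gamma(N-m)}\varepsilon_m\le C(N^j\varepsilon_m)^{1-\gamma/h}\to0 .
$$
This proves (i). In case (ii), together with (3), it gives $\|a\varphi^\delta-S_N(a\varphi^\dagger)\|_\infty\to0$.

It remains to remove the factor $a$. For each $l$, the conditions $|n+l|\le N$ and $|n|\le N$ disagree for at most $2|l|$ integers $n$, and all of these satisfy $|n|\ge N-|l|$. Therefore
$$
\|S_N(a\varphi^\dagger)-aS_N\varphi^\dagger\|_\infty\le\sum_l2|l|\,|\hat a(l)|\sup_{|n|\ge N-|l|}|\hat\varphi^\dagger(n)|\to0 .
$$
This proves (ii). ∎

**Corollary 3.6.** *Under Assumptions 1 and 2, the following hold as $\delta\to0$. They also hold with $\varphi$ in place of $t$.*

*(i) If $t^\dagger\in L^p$, $1<p<\infty$, then $t^\delta\to t^\dagger$ in $L^p$ and almost everywhere.*

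*(ii) If $t^\dagger\in L^1$ is continuous and of bounded variation on an open arc, then $t^\delta\to t^\dagger$ uniformly on its compact subarcs.*

*(iii) There is a continuous $t^\dagger$ for which $t^\delta$ is unbounded at a point, and an integrable $t^\dagger$ for which $t^\delta$ diverges at every point. This happens for every choice of the noise, including none.*

**Proof.** The indices $N_0$ and $N_1$ take every large integer value as $\delta\to0$. By Theorem 3.5, each statement is equivalent to the same statement for Fourier partial sums. For these, (i) is due to M. Riesz [18] and to Carleson and Hunt [19, 20]. Part (ii) is the Dirichlet–Jordan test with Riemann's localization principle, and (iii) is due to du Bois-Reymond and Kolmogorov [18]. ∎

**Theorem 3.7.** *Let Assumptions 1 and 2 hold, and let $t^\dagger\in H^r$ and $s\le r$, with $r,s\in\mathbb R$. Then*
$$
\|t^\delta-t^\dagger\|_s=o(L^{s-r})\quad\text{if }s<1,\qquad \|\varphi^\delta-\varphi^\dagger\|_{s-1}=o(L^{s-r})\quad\text{if }s<3 .
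$$
*On the class $\|t^\dagger\|_r\le C_*$ both errors are uniformly $O(L^{s-r})$. No reconstruction method has a worst-case error of smaller order on this class.*

**Proof.** By (3), $a\varphi^\dagger\in H^{r-1}$. The truncation errors $\|\Pi_mt^\dagger\|_s$ and $\|\Pi_m(a\varphi^\dagger)\|_{s-1}$ are $o(m^{s-r})$. By Theorem 3.4, (15) and (16), the remaining errors are $O(m^s\varepsilon_m)=o(m^{s-r})$. Now use $m\ge cL$. On the stated class, the same estimates hold uniformly with $O$ in place of $o$.

For the lower bound, take $T=0$ and $t^\dagger=\pm c\,n^{-r}\cos n\theta$, with $n=\lceil2L/h\rceil$ and $c$ small. By (3), $\|f\|_Q\le C\|\Phi\|_0=o(\delta)$. So zero measurements are allowed for both signs. The two Dirichlet values differ by at least a constant multiple of $L^{s-r}$ in $H^s$, and so do the two Neumann values in $H^{s-1}$. ∎

The case $r=s=1/2$ gives convergence in $H^{-1/2}\times H^{1/2}$ for every solution of finite energy.

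## 4. Discontinuous Dirichlet data

### 4.1. Behavior at jumps

Let $\operatorname{Si}(\xi)=\int_0^\xi x^{-1}\sin x\,dx$. We use the sawtooth function
$$
\chi(\theta)=\sum_{n\ge1}\frac{\sin n\theta}{\pi n},
$$
which has a unit jump at $0$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\delta\to0$.*

*(i) Let $t^\dagger$ have bounded variation. Parametrize $\Gamma_u$ by arc length as $z(\ell)$, and let $t_\pm$ be the limits of $t^\dagger(z(\ell))$ as $\ell\to0^\pm$. Then, uniformly for bounded $\xi$,*
$$
t^\delta\Big(z\Big(\frac{\xi}{|\nabla\omega(z(0))|\,L}\Big)\Big)\to\frac{t_++t_-}{2}+\frac{t_+-t_-}{\pi}\operatorname{Si}(\xi).
$$

*(ii) Let $t^\dagger$ be piecewise $H^1$, with finitely many jumps $d_j\ne0$ at points $z_j$, and at least one jump. Then*
$$
\|t^\delta-t^\dagger\|^2_{L^2(\Gamma_u)}\sim\frac1{\pi L}\sum_j\frac{d_j^2}{|\nabla\omega(z_j)|},\qquad \|\varphi^\delta\|^2_{L^2(\Gamma_u)}\sim\frac L\pi\sum_jd_j^2\,|\nabla\omega(z_j)| .
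$$

**Proof.** (i) We may assume that $z(0)$ has angle $0$ and that $\theta$ increases with $\ell$. The classical form of the Gibbs phenomenon [18, Chapter II] states that $(S_Nt^\dagger)(\xi/N)$ tends to the displayed limit, uniformly for bounded $\xi$. Since $|\nabla\omega|=1/(ha)$, the point in the statement has angle $(1+o(1))\xi/N_0$. Now apply Theorem 3.5(i).

(ii) Write $t^\dagger=\sum_jd_j\chi(\theta-\theta_j)+t_0$ with $t_0\in H^1$. Then $\varepsilon_l=O(1/l)$. For a sufficiently large fixed integer $m_0$, the index $m=N_1+m_0$ is admissible, and $\eta=O(1/m)$. Theorem 3.4 gives
$$
t^\dagger-t^\delta=\sum_jd_j(\Pi_m\chi)(\theta-\theta_j)+O(1/m),\qquad a\varphi^\delta=\sum_jd_j(\Lambda S_m\chi)(\theta-\theta_j)+O(1),
$$
with both remainders measured in $L^2$.

Parseval's identity gives $\|\Pi_m\chi\|_0^2\sim1/(\pi m)$ and $\|\Lambda S_m\chi\|_0^2\sim m/\pi$. Outside any fixed neighborhood of $0$, summation by parts gives $\Pi_m\chi=O(1/m)$ and $\Lambda S_m\chi=O(1)$. Thus the cross terms are negligible, and each square concentrates at its own jump. Since $ds=a\,d\theta$, the two squared norms are asymptotic to
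$$
\frac1{\pi m}\sum_jd_j^2\,a(\theta_j)\qquad\text{and}\qquad\frac m\pi\sum_j\frac{d_j^2}{a(\theta_j)}.
$$
Finally, $m/a(\theta_j)\sim L|\nabla\omega(z_j)|$. ∎

**Example 1.** The discontinuous experiment of [1] uses the annulus $1<|z|<2$, with $\Gamma_u$ the unit circle. There $|\nabla\omega|=1/\ln2$ on $\Gamma_u$, and $t^\dagger$ has two jumps, of sizes $e$ and $e^{-1}$. For the continuous algorithm we obtain
$$
\|t^\delta-t^\dagger\|_{L^2(\Gamma_u)}^2\sim\frac{(e^2+e^{-2})\ln2}{\pi\ln(1/\delta)} .
$$
The first overshoot at each jump tends to the fraction $\operatorname{Si}(\pi)/\pi-\frac12\approx0.0895$ of the jump.

### 4.2. Arbitrary perturbations of the right-hand side

It is remarked in [1] that the CCBM smooths the measurements. The next result shows that this effect is needed for convergence.

**Proposition 4.2.** *Let $\Omega=\{1<|z|<e^h\}$, let $\Gamma_u$ be the unit circle, and let $t^\dagger=\chi$ and $T=0$. There are $f^\delta\in Q$ with $\|f^\delta-f\|_Q=\delta$ for which*
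$$
\liminf_{\delta\to0}\|t^\delta-t^\dagger\|_{L^2(\Gamma_u)}>0 .
$$

**Proof.** By symmetry, the real planes $\mathbb C\cos n\theta$ and $\mathbb C\sin n\theta$, $n\ge1$, are invariant under $\mathcal A$. On each of them, Lemma 2.1(i) gives
$$
\|K\phi\|_Q\asymp n^{-5/2}\|\varphi-\Lambda t\|_0+\kappa_n\|t\|_0. \tag{17}
$$
So the larger singular value on such a plane is $\sigma_n^+\asymp n^{-3/2}$. The product of the two is $\asymp n^{-5/2}\kappa_n$, so the smaller is $\sigma_n^-\asymp\kappa_n/n$.

By (3), $f=\sum_nK\psi_n$ with $\psi_n=(\Lambda_n+i)(\pi n)^{-1}\sin n\theta$. Here $\|\psi_n\|_0\asymp1$ and $\|K\psi_n\|_Q\asymp\kappa_n/n$. Hence the component of $\psi_n$ along the first singular function of its plane tends to zero. For large $n$, the component of $f$ belonging to $\sigma_n^-$ therefore has size $\asymp\kappa_n/n$.

Let $f^\delta-f$ be any cosine mode of norm $\delta$. Lemmas 3.1 and 3.2 hold for such perturbations. With $m=N_1+m_0$ as in the proof of Theorem 4.1, we have $\alpha_m\asymp\delta^2$. So $\pi_k\le C_2\delta^{-2}$, where $C_2$ does not depend on the perturbation.

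Take $n=N_1-m_1$, with $m_1$ fixed and so large that the above component of $f$ is at least $2\tau\delta$. The discrepancy principle forces $|r_k((\sigma_n^-)^2)|\le1/2$. By (8), $\pi_k\ge\frac12(\sigma_n^-)^{-2}\ge c\delta^{-2}$.

For small $\delta$, choose $l$ such that $\sigma=\sigma_l^+$ satisfies $c\delta^2\le\sigma^2\le\delta^2/C_2$. Let $\psi\in\mathbb C\cos l\theta$ be a corresponding unit right singular function, and set $f^\delta=f+\delta K\psi/\sigma$. The even part of $\phi^\delta$ is then
$$
\big(1-r_k(\sigma^2)\big)\frac\delta\sigma\,\psi .
$$
By (8), its norm is bounded below. By (17) and $\sigma\asymp l^{-3/2}$, so is $\|\operatorname{Im}\psi\|_0$ for large $l$. Since $t^\dagger$ is odd, the claim follows. ∎

## 5. Conclusions

Under Assumptions 1 and 2, the stopped CCBM-GKB iterate is asymptotically a Fourier partial sum of order about $h^{-1}\ln(1/\delta)$. This explains why its Dirichlet component can converge while the pair $(\varphi^\delta,t^\delta)$ blows up. It also identifies $1/(|\nabla\omega|\ln\delta^{-1})$ as the local resolution length on $\Gamma_u$. The results concern the continuous algorithm in exact arithmetic. Nonanalytic inaccessible curves, boundary parts that meet, and three-dimensional domains are not covered.

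## Appendix

### A.1. Proof of Lemma 2.3

(i) The $n$th Fourier coefficient of $Wqv-qWv$ is
$$
\sum_j\hat q(j)\big(e^{\varrho(n)-\varrho(n-j)}-1\big)\widehat{Wv}(n-j).
$$
Young's inequality and (6) give $\|Wqv-qWv\|_0\le\frac12(\min q)\|Wv\|_0$. Both claims follow.

(ii) The form of $\mathcal M$ is coercive on $\Pi_mH^1$, so existence and uniqueness follow from the Lax–Milgram lemma. Suppose first that $\varrho$ is bounded above. Put $p'=p-P$ and test (7) with $W^2p'$:
$$
\langle Wa^{-1}\Lambda p',W\Lambda p'\rangle+\langle Wap',Wp'\rangle=\langle W\Pi_mg-Wa^{-1}\Lambda P,W\Lambda p'\rangle-\langle WaP,Wp'\rangle .
$$
By (i), the real part of the left side is at least $c\|W\Lambda p'\|_0^2$. By (i) and $\Lambda_n\ge1/h$, the right side is at most
$$
C\big(\|W\Pi_mg\|_0+\|W\Lambda P\|_0\big)\|W\Lambda p'\|_0
$$
in modulus. This proves the estimate. For general $\varrho$, apply it to $\min\{\varrho,j\}$ and let $j\to\infty$. ∎

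### A.2. Proof of Lemma 2.4

Let $v\in H^{1/2}$ and $(\Lambda+ia)v\in Y$. For a bounded weight $W$, Lemma 2.3(i) gives
$$
\operatorname{Im}\langle W(\Lambda+ia)v,Wv\rangle=\operatorname{Re}\langle Wav,Wv\rangle\ge c\|Wv\|_0^2 .
$$
Taking $\varrho(n)=\min\{\gamma|n|,j\}$ and letting $j\to\infty$, we obtain
$$
\|v\|_Y\le C\|(\Lambda+ia)v\|_Y. \tag{A.1}
$$

Let $\mathbf u$ solve (1) with arbitrary $\Phi,T\in L^2(\Gamma_m)$ and $\phi\in Y$. Put $y=\operatorname{Im}\mathbf u$ and $B=\|\phi\|_Y+\|\Phi\|_0+\|T\|_0$. It suffices to prove $\|K^*y\|_Y\le CB$. The two claims are the cases $\Phi=T=0$ and $\phi=0$.

By [2, Proposition 2.2], $\|\mathbf u\|_{H^1(\Omega)}\le CB$. By (2), the boundary condition on $\Gamma_u$ reads
$$
(\Lambda+ia)\mathbf u_0=a\phi+D\mathbf u_h .
$$
Since $D$ maps $L^2$ boundedly into $Y$, (A.1) gives $\|\mathbf u_0\|_Y\le CB$.

Let $G_n(x)=\sinh(n(h-x))/\sinh nh$ and $G_0(x)=1-x/h$, so that $0\le G_n(x)\le e^{-|n|x}$. Then
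$$
\hat y(x,n)=G_n(x)\hat y_0(n)+G_n(h-x)\hat y_h(n).
$$
It follows that $\|y(x,\cdot)\|_Y\le CB$ for $0\le x\le\gamma$. By (6), the same bound holds for $J^2y$.

Let $\mathbf w$ solve (4). On the cylinder the equation is $-\Delta\mathbf w=J^2y$. Multiplying its $n$th Fourier component by $G_n$ and integrating by parts gives
$$
(\Lambda+ia)\mathbf w_0=D\mathbf w_h+Z,\qquad \hat Z(n)=\int_0^hG_n(x)\,\widehat{J^2y}(x,n)\,dx .
$$
Splitting the integral at $x=\gamma$, we get
$$
\|Z\|_Y\le\int_0^\gamma\|J^2y(x,\cdot)\|_Y\,dx+\int_\gamma^h\|J^2y(x,\cdot)\|_0\,dx\le CB .
$$
Also $\|\mathbf w_h\|_0\le CB$. So (A.1) gives $\|\mathbf w_0\|_Y\le CB$. Since $K^*y=i\,\overline{\mathbf w_0}$, the proof is complete. ∎

### A.3. Proof of Lemma 3.1

All norms here are those of $Q$. Write $f^\delta=\mathcal By+\tilde f$, so that $\|\tilde f\|\le(1+\vartheta)\delta$. Let $\mathcal E_\lambda$ be the spectral projection of $\mathcal B$ onto $[0,\lambda]$, and let $\mu$ be the spectral measure of $f^\delta$. Then
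$$
\|\mathcal E_\alpha f^\delta\|\le(1+2\vartheta)\delta. \tag{A.2}
$$

*The bound on $k$.* Define a polynomial $F_l$ of degree $l-1$ by
$$
F_l(\sin^2s)=\Big(\frac{\sin ls}{l\sin s}\Big)^2.
$$
It satisfies $F_l(0)=1$, and on $[0,1]$ we have $0\le F_l\le1$ and $\lambda F_l(\lambda)\le l^{-2}$. Put
$$
r(\lambda)=F_l(\lambda/\sigma_{l+1}^2)\prod_{j\le l}(1-\lambda/\sigma_j^2).
$$
On the spectrum of $\mathcal B$, Corollary 2.2 gives $|r|\le1$ and $\lambda|r(\lambda)|\le Cl^{-5}$. Therefore
$$
\rho_{2l-1}\le(1+\vartheta)\delta+Cl^{-5}\vartheta\delta/\alpha .
$$
This is at most $\tau\delta$ once $l^5\ge C/\alpha$, so $k\le C\alpha^{-1/5}$.

The remaining claims are trivial for $k=0$, so let $k\ge1$. If $\lambda\,d\mu$ is supported on exactly $j<\infty$ points, then $\rho_j=\|\mathcal E_0f^\delta\|<\tau\delta$, and so $k\le j$. Hence $r_0,\dots,r_k$ are orthogonal polynomials for $\lambda\,d\mu$. Their zeros are simple and positive, and they interlace. Orthogonality also gives
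$$
\int r_jq\,d\mu=q(0)\rho_j^2\qquad(\deg q\le j\le k). \tag{A.3}
$$

*The bound on $\pi_{k-1}$.* Let $1\le j\le k$ and take $q=r_j/(1-\lambda/\lambda_{1,j})$ in (A.3). The integrand is nonpositive for $\lambda\ge\lambda_{1,j}$, and it is at most $r_j\le e^{-\pi_j\lambda}$ on $[0,\lambda_{1,j}]$. Therefore
$$
\rho_j\le\|e^{-\pi_j\mathcal B/2}f^\delta\|\le(1+\vartheta)\delta+\frac{\vartheta\delta}{\alpha\pi_j}.
$$
Since $\rho_{k-1}>(1+3\vartheta)\delta$, we get $\pi_{k-1}\le1/\alpha$. This also holds for $k=1$, because $\pi_0=0$.

*The bound on $\pi_k$.* Put $d=\pi_k-\pi_{k-1}>0$ and $q=(r_{k-1}-r_k)/(d\lambda)$. Then $q$ has degree $k-1$ and $q(0)=1$. By interlacing, $q$ changes sign in each interval $(\lambda_{j,k-1},\lambda_{j+1,k})$, $1\le j<k$. So all its zeros are real and exceed $\lambda_{1,k-1}\ge\alpha$, and $0\le q\le1$ on $[0,\alpha]$. By (A.3),
$$
\int\lambda q^2\,d\mu=\frac{\rho_{k-1}^2-\rho_k^2}{d}\le\frac{\rho_{k-1}^2}{d}.
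$$
The minimality of $\rho_{k-1}$ and (A.2) give
$$
\rho_{k-1}\le\|q(\mathcal B)f^\delta\|\le(1+2\vartheta)\delta+(\alpha d)^{-1/2}\rho_{k-1}.
$$
Since $\rho_{k-1}>\tau\delta$, it follows that $d\le(\tau/\vartheta)^2/\alpha$. Thus $\pi_k\le1/\alpha'$, where $\alpha'=\alpha/(1+(\tau/\vartheta)^2)$.

*The bound on $y_k$.* By (8), $0\le g_k\le1/\alpha'$ on $[0,\alpha']$. So (A.2) gives $\|\mathcal E_{\alpha'}y_k\|\le C\delta/\alpha$. Moreover,
$$
\mathcal By_k=\mathcal By+\tilde f-r_k(\mathcal B)f^\delta,
$$
and hence
$$
\|(I-\mathcal E_{\alpha'})y_k\|\le\|y\|+\frac{(1+\vartheta+\tau)\delta}{\alpha'}\le\frac{C\delta}{\alpha}. \qquad ∎
$$
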